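\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{result}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\large\bf Sharp Rates for Calibration on Estimated Principal Components}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Calibration on a few principal components estimated from the sample gives one set of survey weights when there are too many auxiliary variables to calibrate on all of them. With $p$ variables, $r$ components and sample size $n$, Cardot, Goga and Shehzad proved that the resulting estimator is asymptotically equivalent to a generalized difference estimator if $p^3r^3/n\to0$. We show that $p^2r^2/n\to0$ suffices under the same assumptions, and that this condition is sharp. We then remove the dimension $p$. Let $\lambda_j$ be the eigenvalues of the population covariance matrix, $\mu=(\lambda_r+\lambda_{r+1})/2$ and $D=\sum_j\lambda_j/|\lambda_j-\mu|$. For every sequence of spectra, $D^2/n\to0$ is necessary and sufficient for the equivalence to hold over a class of populations and designs defined by fourth moment conditions. The worst-case remainder then has exact order $D/n$. Under simple random sampling, a split-sample version of the weights is design unbiased and keeps the equivalence beyond this threshold.
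\end{quotation}

\section{Introduction}

Calibration (Deville and S\"arndal, 1992) adjusts the sampling weights so that they reproduce known auxiliary totals. When the constraints are too numerous, the weights become unstable. Cardot, Goga and Shehzad (2017), hereafter CGS, proposed to calibrate only on the first $r$ principal components of the $p$ auxiliary variables. If these variables are observed only in the sample, the components must be estimated. CGS showed that the estimator of the mean then differs from a generalized difference estimator by $O_p(p^{3/2}r^{3/2}/n)$, provided $p^3r^3/n\to0$. For known components, they obtained $O_p(r^{3/2}/n)$ when $r^3/n\to0$. They asked whether these conditions can be relaxed, and expected that exponential inequalities for Horvitz-Thompson estimators would be needed.

Later work has mostly dealt with regressors that do not depend on the sample. Ta \textit{et al.} (2020) and Chauvet and Goga (2022) study regression and calibration estimators with a growing number of variables, and Bouhadra and Dagdoug (2026) study variance estimation in that setting. Dagdoug, Goga and Haziza (2023) obtain a remainder $O_p(p/n)$ for the ridge estimator. Lei and Ding (2021) justify least squares adjustment in randomized experiments with $o(\sqrt n)$ covariates, and with more after a bias correction. A condition such as $r^2/n\to0$ is therefore the expected one for known components. For estimated components, we know of no improvement on CGS. Their condition requires $p=o(n^{1/3})$, although the method is meant for large $p$.

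There is also a precise perturbation theory for principal components of independent or stationary observations. Koltchinskii and Lounici (2016) analyze the bias of empirical eigenvectors. Jirak and Wahl (2020, 2023) control empirical eigenspaces through a \emph{relative rank}, of which our quantity $D$ is a variant, and Wahl (2019) weights the perturbation by the distances between eigenvalues. We borrow both ideas. Hucker and Wahl (2023) apply related tools to the prediction error of principal components regression. The calibration remainder is a different object: it is the inner product of two correlated sampling errors. We find its exact order by measuring these errors in dual weighted norms. This uses only moments of order two and four of the design.

Section 2 defines the estimators. Section 3 gives upper bounds, first under assumptions weaker than those of CGS and then in terms of $D$. Section 4 gives matching lower bounds for every spectrum. Section 5 studies split-sample weights, and Section 6 concludes. All the propositions are proved in the Appendix.

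\section{Calibration on Estimated Principal Components}

A sample $s$ is drawn from $U=\{1,\dots,N\}$ with inclusion probabilities $\pi_k>0$ and weights $d_k=1/\pi_k$. The target is $t_y=\sum_Uy_k$. For a variable $f$ on $U$, write
\[
\|f\|_q=\Big(\frac1N\sum_{k\in U}|f_k|^q\Big)^{1/q},\qquad
\Delta(f)=\frac1N\sum_{k\in s}d_kf_k-\frac1N\sum_{k\in U}f_k ,
\]
where $\Delta$ acts entrywise on vectors and matrices. The Euclidean norm is $|\cdot|$, and the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The auxiliary vectors $x_k\in\mathbb R^p$ have a known total, which we take to be zero. The matrix $\Gamma=N^{-1}\sum_Ux_kx_k^T$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$ and orthonormal eigenvectors $v_j$. The principal components are $z_j=x^Tv_j$. We assume throughout that $\lambda_r>\lambda_{r+1}$; if $r=p$, we append a null variable. Put
\[
m=\Delta(x),\quad \nu=1+\Delta(1),\quad S=\Gamma+\Delta(xx^T),\quad
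b=\frac1N\sum_{k\in U}x_ky_k,\quad \hat b=b+\Delta(xy).
\]
The columns of the $p\times r$ matrix $\hat G$ are the $r$ leading eigenvectors of the estimated covariance matrix $\hat\Gamma=S/\nu-mm^T/\nu^2$. Chi-square calibration on $\hat G^Tx_k$ gives the estimator of CGS,
\begin{equation}\label{epc}
\hat t^{\rm epc}=\sum_{k\in s}w_ky_k=\sum_{k\in s}d_ky_k-Nm^T\hat\beta,\qquad
\hat\beta=\hat G(\hat G^TS\hat G)^{-1}\hat G^T\hat b .
\end{equation}
Ties between eigenvalues are broken without reference to $y$, and $\hat\beta=0$ if the formula is undefined. Using $v_1,\dots,v_r$ in place of $\hat G$ gives $\hat t^{\rm pc}$. Both estimators are compared with the generalized difference estimator
\[
\tilde t^{\rm diff}=\sum_{k\in s}d_ky_k-Nm^T\tilde\beta,\qquad
\tilde\beta=\sum_{j\le r}\lambda_j^{-1}(v_j^Tb)\,v_j .
\]
With $e=y-x^T\tilde\beta$, we have $N^{-1}(\tilde t^{\rm diff}-t_y)=\Delta(e)$ and $\|e\|_2\le\|y\|_2$. We study the remainder
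\begin{equation}\label{rem}
R=N^{-1}(\hat t^{\rm epc}-\tilde t^{\rm diff})=-m^T(\hat\beta-\tilde\beta),
\end{equation}
and call the two estimators \emph{equivalent} when $R=o_p(n^{-1/2})$.

\section{Asymptotic Properties of the Calibration Estimators}

We consider a sequence of populations and designs along which $n\to\infty$. The values $x_k,y_k$ and the integers $p,r$ may all change along the sequence. Define
\[
\mu=\frac{\lambda_r+\lambda_{r+1}}2,\qquad \rho=\frac{2\lambda_r}{\lambda_r-\lambda_{r+1}},\qquad
\Gamma_+=\sum_{j=1}^p\max(\lambda_j,\lambda_r)v_jv_j^T,\qquad h_k=x_k^T\Gamma_+^{-1}x_k .
\]
Thus $\rho\ge2$ is an inverse relative gap and $h_k$ is a regularized leverage. Our two measures of complexity are
\[
D_*=\rho\,\|h\|_2,\qquad D=\sum_{j=1}^p\frac{\lambda_j}{|\lambda_j-\mu|}.
\]
Since $|\lambda_j-\mu|\ge\max(\lambda_j,\lambda_r)/\rho$, with equality at $j=r$, we have $\rho\le D\le D_*$. The assumptions below involve a constant $C_0$ that is fixed along the sequence.
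\begin{itemize}
\item[(B1)] $\E\Delta(f)^2\le C_0\|f\|_2^2/n$ for every variable $f$.
\item[(B2)] $\|y\|_4\le C_0$.
\item[(B3)] $\|x^Tv\|_4^2\le C_0\,v^T\Gamma_+v$ for every $v\in\mathbb R^p$.
\end{itemize}
The number $n$ enters only through the design conditions. It is the sample size when elements are sampled, and the number of selected clusters in cluster sampling.

For comparison, CGS assume that (A1) $n/N\to\pi\in(0,1)$; (A2) the $\pi_k$ are bounded away from zero and $\max_{k\ne l}|\pi_{kl}-\pi_k\pi_l|=O(1/n)$; (A3) $\|y\|_4$ is bounded; (A4) $\lambda_1$ is bounded; (A5) $\lambda_r$ is bounded away from zero; (A6) $\|x^Tv\|_4\le C|v|$; and (A7) the first $r+1$ eigenvalue gaps are at least $c/r$. (Their arXiv version prints $cr$ in (A7). We use the weaker bound $c/r$, which is what their proof needs.)

Under (A1) and (A2), the matrix with entries $(\pi_{kl}-\pi_k\pi_l)d_kd_l$ has absolute row sums $O(N/n)$, which gives (B1). Condition (B2) is (A3), and (B3) follows from (A5) and (A6). So (B1)--(B3) are weaker than (A1)--(A6). They also allow vanishing sampling fractions and eigenvalues that tend to zero or infinity.

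\begin{result}\label{p1}
Under (B1)--(B3), if $D_*^2/n\to0$, then $R=O_p(D_*/n)$.
\end{result}

Taking $v=v_j$ in (B3) gives $\|h\|_2\le\sum_j\|z_j\|_4^2/\max(\lambda_j,\lambda_r)\le C_0p$, while (A4) and (A7) give $\rho=O(r)$. Moreover, $\hat t^{\rm pc}$ is the estimator (\ref{epc}) for the auxiliary vector $(z_1,\dots,z_r,0)$, for which $\rho=2$ and $\|h\|_2\le C_0r$. This improves both propositions of CGS.

\begin{corollary}\label{c1}
Under (A1)--(A7), if $p^2r^2/n\to0$, then
\[
N^{-1}(\hat t^{\rm epc}-t_y)=N^{-1}(\tilde t^{\rm diff}-t_y)+O_p(pr/n).
\]
Under (A1)--(A6), if $r^2/n\to0$, the same expansion holds for $\hat t^{\rm pc}$ with remainder $O_p(r/n)$.
\end{corollary}

The quantity $D_*$ charges the factor $\rho$ to every component, including those whose eigenvalue is far from $\mu$. Two more moment conditions remove this loss.
\begin{itemize}
\item[(B4)] $\E\Delta(f)^4\le C_0\big(\|f\|_2^4/n^2+\|f\|_4^4/n^3\big)$ for every variable $f$.
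\item[(B5)] $\|z_j\|_4^2\le C_0\lambda_j$ for every $j$.
\end{itemize}
Direct expansion gives (B1) and (B4) for Poisson sampling with $\pi_k\ge cn/N$. A convex function of a sum of negatively associated variables has no larger expectation than for independent variables with the same marginals (Shao, 2000, Theorem 1). Applying this to the positive and negative parts of $f$ gives (B1) and (B4) for every design with negatively associated indicators and $\pi_k\ge cn/N$. This covers simple random sampling without replacement (SRS) and stratified SRS (Joag-Dev and Proschan, 1983).

\begin{result}\label{p2}
Under (B1)--(B5), if $D^2/n\to0$, then $R=O_p(D/n)$.
\end{result}

The dimension $p$ no longer appears, and only the gap at rank $r$ needs to be positive. If $\lambda_j=e^{-\alpha j}$ with $\alpha>0$, then $D\asymp r$ and the condition is $r=o(\sqrt n)$. If $\lambda_j=j^{-\alpha}$ with $\alpha>1$, then $D\asymp r\log(r+1)$ and the condition is $r\log r=o(\sqrt n)$. In both cases $p$ is unrestricted and may exceed $n$. If $\lambda_{r+1}\le\lambda_r/2$, then $D\asymp r+\sum_{l>r}\lambda_l/\lambda_r$.

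In practice one adds the constraint $\sum_sw_k=N$. This multiplies the weights in (\ref{epc}) by $N/\sum_sw_k$. Applying Propositions \ref{p1} and \ref{p2} to the variables $1$ and $y-t_y/N$ shows that the same remainders hold, with leading term $\Delta(e-t_y/N)$.

\section{Optimality of the Rates}

The next result shows that the order $D/n$ is attained whatever the eigenvalues are.

\begin{result}\label{p3}
There are positive absolute constants $C_0,c_0,c,n_0$ such that the following holds for all $n\ge n_0$ and all $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_r>\lambda_{r+1}$.
\begin{itemize}
\item[(i)] Suppose $D\le c_0\sqrt n$. There is an integer $N_0\le8p^2$, depending only on $p$, such that for each multiple $N\ge2n$ of $N_0$ some population of size $N$ has these eigenvalues, satisfies (B1)--(B5) under SRS of size $n$, and has
$\Pr(|R|\ge cD/n)\ge c$.
\item[(ii)] Suppose $D>c_0\sqrt n$. Some population has these eigenvalues, satisfies (B1)--(B5) under SRS of $n$ clusters, and has
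$\Pr(|R|\ge c/\sqrt n)\ge c$.
\end{itemize}
\end{result}

Together, Propositions \ref{p2} and \ref{p3} characterize the spectra for which the method is equivalent to the difference estimator.

\begin{corollary}\label{c2}
Fix a sequence of spectra, ranks $r$ and sizes $n\to\infty$. Then $\sqrt n\,R\to0$ in probability for every sequence of populations and designs with these spectra that satisfies (B1)--(B5) if and only if $D^2/n\to0$.
\end{corollary}

Corollary \ref{c1} is also sharp within the assumptions of CGS. In part (i), take $p\ge2r+2$, $\lambda_j=2-\min(j,r+2)/(r+2)$, $n$ a multiple of $N_0$ and $N=2n$. Then (A1)--(A7) hold and $D\asymp pr$. So the order $pr/n$ is attained under SRS, and equivalence can fail with $pr\asymp\sqrt n$. The spectrum $\lambda_1=\dots=\lambda_r=1$, $\lambda_{r+1}=0$ has $D=2r$ and gives the same conclusions for $\hat t^{\rm pc}$, with $r$ in place of $pr$.

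\section{Split-Sample Weights}

The lower bound in Proposition \ref{p3}(i) comes from using the same units in $m$ and in $\hat\beta$. Sample splitting is a known remedy for such dependence. The construction below is a two-fold version of the unbiased estimator of Sanguiao Sande and Zhang (2021); see also An \textit{et al.} (2026). Our contribution is its rate with estimated principal components in growing dimension.

Let $s$ be an SRS of even size $n$, split at random into halves $s_1$ and $s_2$. Let $\hat\beta^{(i)}$ be the coefficient (\ref{epc}) computed from $s_i$ with weights $2N/n$, and set
\[
\hat t^{\rm sp}=\frac Nn\sum_{k\in s}y_k-\frac12\big(q_1^T\hat\beta^{(2)}+q_2^T\hat\beta^{(1)}\big),\qquad
q_i=\Big(\frac{2N}n-1\Big)\sum_{k\in s_i}x_k+\sum_{k\in s\setminus s_i}x_k .
\]
This is a weighted sum of the sampled $y_k$. The weights do not depend on $y$, and they use only the sampled $x_k$ and the known totals.

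\begin{result}\label{p4}
Under SRS, $\hat t^{\rm sp}$ is design unbiased. Let $L=\max_{k\in U}h_k$. If $\|y\|_2$ is bounded and $\rho^2L\log n/n\to0$, then
\[
N^{-1}(\hat t^{\rm sp}-\tilde t^{\rm diff})=O_p\big(\rho\sqrt L/n\big)=o_p(n^{-1/2}).
\]
\end{result}

If $\rho$ is bounded and $L=O(D)$, the threshold moves from $D=o(\sqrt n)$ to $D=o(n/\log n)$. Also, taking $v=\Gamma_+^{-1}x_k$ in (B3) gives $N^{-1/2}h_k^2\le C_0h_k$, so that $L\le C_0\sqrt N$. Hence, under SRS and (A1)--(A7), the condition $r^4\log^2n/n\to0$ suffices for $\hat t^{\rm sp}$, with no further condition on $p$.

\section{Discussion and concluding remarks}

The worst-case cost of estimating the components and the regression coefficients is of order $D/n$. It depends on the number of components kept, on the variance discarded, and on how many eigenvalues lie near the cut. The upper bounds of Section 3 need no exponential inequality. Such inequalities could not improve the order $D/n$ either, because it is attained under SRS with bounded standardized components.

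Some questions are left open. Our results concern a deterministic $r$, so they do not cover the rule of CGS that selects the largest $r$ giving positive weights. When $D>c_0\sqrt n$, our counterexamples use cluster sampling, and we have not shown that SRS of elements fails for every such spectrum. We also do not claim that the condition of Proposition \ref{p4} is optimal.

\section*{References}
\begin{description}
\item Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \textit{J. Algorithms}, \textbf{7}, 567-583.
\item An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
\item Bouhadra, K. and Dagdoug, M. (2026). High-dimensional variance estimation for the generalized regression estimator. arXiv:2607.05570.
\item Cardot, H., Goga, C. and Shehzad, M.-A. (2017). Calibration and partial calibration on principal components when the number of auxiliary variables is large. \textit{Statist. Sinica}, \textbf{27}, 243-260. Statements are quoted from arXiv:1406.7686.
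\item Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \textit{J. Statist. Plann. Inference}, \textbf{217}, 177-187.
\item Dagdoug, M., Goga, C. and Haziza, D. (2023). Model-assisted estimation in high-dimensional settings for survey data. \textit{J. Appl. Statist.}, \textbf{50}, 761-785.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \textit{J. Amer. Statist. Assoc.}, \textbf{87}, 376-382.
\item Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, \textbf{58}, 13-30.
\item Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. \textit{Theory Probab. Math. Statist.}, \textbf{109}, 37-53.
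\item Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. \textit{Proc. Amer. Math. Soc.}, \textbf{148}, 479-494.
\item Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \textit{Adv. Math.}, \textbf{412}, 108808.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \textit{Ann. Statist.}, \textbf{11}, 286-295.
\item Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{52}, 1976-2013.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \textit{Biometrika}, \textbf{108}, 815-828.
\item Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \textit{J. ACM}, \textbf{54}, Article 21.
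\item Sanguiao Sande, L. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. \textit{Sankhy\=a A}, \textbf{83}, 714-744.
\item Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. \textit{J. Theoret. Probab.}, \textbf{13}, 343-356.
\item Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \textit{SIAM Rev.}, \textbf{15}, 727-764.
\item Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. \textit{Statist. Sinica}, \textbf{30}, 1135-1154.
\item Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.
\end{description}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}

Constants $C$ depend at most on $C_0$. We work in the basis $v_1,\dots,v_p$. Block 1 consists of the indices $j\le r$ and block 2 of the indices $l>r$, so that $\Gamma=\diag(\Lambda_1,\Lambda_2)$. A semicolon stacks blocks vertically. Put
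\[
\gamma=\lambda_r/\rho,\qquad a_i=|\lambda_i-\mu|\ge\gamma,\qquad A=\diag(a_i),\qquad
\beta_1=\Lambda_1^{-1}b_1,\qquad \beta_2=b_2/\mu,
\]
where $b_1,b_2$ are the blocks of $b$. Then $\tilde\beta=(\beta_1;0)$ and $\lambda_j-\lambda_l=a_j+a_l$.

\subsection*{A deterministic expansion}

We treat two settings together. Each consists of weights $\Omega=\diag(\omega_i)$, a matrix norm $\|\cdot\|_\bullet$, and a norm $\cN$ on vector functions of $t\ge0$:
\[
\begin{array}{llll}
\text{Setting I:}&\Omega=\Gamma_+/\rho,&\|\cdot\|_\bullet=\|\cdot\|,&\cN(f)^2=\gamma\int_0^\infty|f(t)|^2dt;\\[4pt]
\text{Setting II:}&\Omega=A,&\|\cdot\|_\bullet=\|\cdot\|_F,&\cN(f)^2=\sum_i\sup_tf_i(t)^2 .
\end{array}
\]
In both settings $\omega_i\le a_i$ for all $i$, $\omega_j\le\lambda_j$ for $j\le r$, and $\cN(Bf)\le\|B\|_\bullet\,\cN(f)$ for any matrix $B$. On either block, define
\[
(\cK f)_i(t)=\omega_i\int_0^\infty e^{-a_i\tau}f_i(t+\tau)\,d\tau,\qquad \Pi=\diag(\mu\Lambda_1^{-1},I).
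\]
Then
\begin{equation}\label{K}
\cN(\cK f)\le\cN(f),\qquad |\Pi(\cK f)(0)|\le\cN(f).
\end{equation}
The first bound is Minkowski's inequality in each coordinate, since $\omega_i\le a_i$. It implies the second in Setting II. In Setting I, the second follows from $\Pi_{ii}\omega_i\le\gamma\le a_i$ and the Cauchy-Schwarz inequality.

When $\nu>0$, let $E=\Delta(xx^T)-mm^T/\nu$, so that $\nu\hat\Gamma=\Gamma+E$. With $T=\Omega^{-1/2}$, set
\begin{gather*}
M=TET,\qquad M_0=T\Delta(xx^T)T,\qquad \delta=\max(\|M\|_\bullet,\|M_0\|_\bullet),\\
u_1(t)=(e^{-tA_1}\beta_1;0),\qquad u_2(t)=(0;e^{-tA_2}\beta_2),\qquad \varphi_q(t)=TEu_q(t),\\
Z=\cN(\varphi_1)+\cN(\varphi_2)+|T\Delta(xe)| .
\end{gather*}
The linear approximation to $\hat\beta-\tilde\beta$ is
\begin{equation}\label{ell}
\ell=\Big(\Lambda_1^{-1}\{\Delta(xe)_1+W_0^Tb_2\}\,;\ W_0\beta_1\Big),\qquad (W_0)_{lj}=\frac{E_{lj}}{\lambda_j-\lambda_l}.
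\end{equation}

\begin{lemma}\label{l1}
In either setting, suppose $\nu>0$ and $\delta\le1/5$. Then $\Gamma+E$ has $r$ eigenvalues above $\mu$ and $p-r$ below $\mu$, the matrix $\hat G^TS\hat G$ is invertible, and for an absolute constant $C$,
\[
|\Omega^{1/2}\ell|\le Z,\qquad |\Omega^{1/2}(\hat\beta-\tilde\beta-\ell)|\le C\delta Z .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: the leading eigenspace.} We use a weighted form of the Riccati equation of Stewart (1973). To a $(p-r)\times r$ matrix $\Phi$, associate
\[
W_{lj}=\frac{(\omega_l\omega_j)^{1/2}}{a_l+a_j}\Phi_{lj},\qquad
X=\Omega_2^{1/2}W\Omega_1^{-1/2},\qquad Y=\Omega_2^{-1/2}W\Omega_1^{1/2}.
\]
Thus $X_{lj}=\omega_l\Phi_{lj}/(a_l+a_j)$ and $Y_{lj}=\omega_j\Phi_{lj}/(a_l+a_j)$. We have $\|X\|_\bullet,\|Y\|_\bullet\le\|\Phi\|_\bullet$. In Setting II this holds entry by entry. In Setting I, $X=\gamma\int_0^\infty e^{-tA_2}\Phi e^{-tA_1}dt$ has norm at most $\|\Phi\|/2$, and $Y=\Phi/\rho+\Lambda_2X/\lambda_r$.

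The map $\Phi\mapsto(-Y,I)M(I;X)$ preserves the ball $\|\Phi\|_\bullet\le2\delta$, because $\delta(1+2\delta)^2\le2\delta$. Its Lipschitz constant on this ball is at most $2\delta(1+2\delta)<1$. From now on $\Phi$ is its fixed point:
\begin{equation}\label{fix}
\Phi=(-Y,I)M(I;X),\qquad \|X\|_\bullet,\ \|Y\|_\bullet\le2\delta .
\end{equation}
Multiplying by $\Omega_2^{1/2}$ on the left and $\Omega_1^{1/2}$ on the right gives $W\Lambda_1-\Lambda_2W=(-W,I)E(I;W)$. With $V=(I;W)$, this says $(-W,I)(\Gamma+E)V=0$. So the range of $V$ is invariant under $\Gamma+E$, and so is its orthogonal complement, the range of $(-W^T;I)$.

To identify this subspace, replace $E$ by $\tau E$ for $\tau\in[0,1]$. The fixed point, and hence $V_\tau$, is continuous in $\tau$. The matrix $B_\tau=\Gamma+\tau E-\mu I$ is invertible, because $A^{-1/2}(\Gamma-\mu I)A^{-1/2}=\diag(I,-I)$ and $\|A^{-1/2}EA^{-1/2}\|\le\|M\|<1$. By invariance, the symmetric matrix $V_\tau^TB_\tau V_\tau$ is invertible for all $\tau$. It equals $A_1$ at $\tau=0$, so it stays positive definite. In the same way, $B_\tau$ is negative definite on the complement. This proves the claim about eigenvalues, and shows that $V$ and $\hat G$ have the same range.

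\smallskip
\textit{Step 2: the action of $W$ on $\beta_1$ and $b_2$.} Put
\[
\xi(t)=\Omega_2^{1/2}We^{-tA_1}\beta_1,\qquad g(t)=\Phi\,\Omega_1^{1/2}e^{-tA_1}\beta_1 .
\]
The definition of $W$ gives $\xi=\cK g$, and (\ref{fix}) gives $g=(-Y,I)\{\varphi_1+M(0;\xi)\}$. Let $g_0$ be block 2 of $\varphi_1$. Then
\[
\cN(g-g_0)\le2\delta\,\cN(\varphi_1)+\delta(1+2\delta)\cN(\xi),\qquad
\cN(\xi)\le\cN(\varphi_1)+\cN(g-g_0).
\]
All these norms are finite, so $\cN(g-g_0)\le5\delta\,\cN(\varphi_1)$. Since $(\cK g_0)(0)=\Omega_2^{1/2}W_0\beta_1$, (\ref{K}) yields
\begin{equation}\label{w1}
|\Omega_2^{1/2}W_0\beta_1|\le\cN(\varphi_1),\qquad |\Omega_2^{1/2}(W-W_0)\beta_1|\le5\delta\,\cN(\varphi_1).
\end{equation}
Next put $\zeta(t)=\Omega_1^{1/2}W^Te^{-tA_2}\beta_2$ and $\tilde g(t)=\Phi^T\Omega_2^{1/2}e^{-tA_2}\beta_2$. Then $\zeta=\cK\tilde g$, and the transpose of (\ref{fix}) gives $\tilde g=(I,X^T)\{\varphi_2-M(\zeta;0)\}$. We repeat the argument with block 1 of $\varphi_2$ in place of $g_0$. As $\Pi\zeta(0)=\Lambda_1^{-1}\Omega_1^{1/2}W^Tb_2$, we obtain
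\begin{equation}\label{w2}
|\Lambda_1^{-1}\Omega_1^{1/2}W_0^Tb_2|\le\cN(\varphi_2),\qquad
|\Lambda_1^{-1}\Omega_1^{1/2}(W-W_0)^Tb_2|\le5\delta\,\cN(\varphi_2).
\end{equation}
Since $\|\Lambda_1^{-1}\Omega_1\|\le1$, the first bounds in (\ref{w1}) and (\ref{w2}) give $|\Omega^{1/2}\ell|\le Z$. We also have $|\xi(0)|\le2Z$.

\smallskip
\textit{Step 3: the regression.} Let $J=(I;X)$. We use the identities $V=TJ\Omega_1^{1/2}$ and $\Omega_1^{1/2}W^T=Y^T\Omega_2^{1/2}$. They give
\[
H:=\Lambda_1^{-1}\Omega_1^{1/2}V^TSV\Omega_1^{-1/2}
=I+\Lambda_1^{-1}Y^T\Lambda_2X+\Lambda_1^{-1}\Omega_1J^TM_0J .
\]
Because $\|\Lambda_1^{-1}\|\,\|\Lambda_2\|\le1$, we get $\|H-I\|\le4\delta^2+\delta(1+4\delta^2)\le2\delta$. Hence $V^TSV$ is invertible, and so is $\hat G^TS\hat G$.

The coefficient $\hat\beta$ depends on $\hat G$ only through its range. So $\hat\beta=V(\beta_1+\eta)$, where $V^TSV\eta=V^T(\hat b-SV\beta_1)$. We have $V\beta_1=\tilde\beta+(0;W\beta_1)$ and $\hat b-S\tilde\beta=(0;b_2)+\Delta(xe)$. Substituting these and multiplying by $\Lambda_1^{-1}\Omega_1^{1/2}$ gives
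\[
H\Omega_1^{1/2}\eta=\Lambda_1^{-1}\Omega_1^{1/2}W^Tb_2
+\Lambda_1^{-1}\Omega_1J^T\{T\Delta(xe)-M_0(0;\xi(0))\}-\Lambda_1^{-1}Y^T\Lambda_2\,\xi(0).
\]
By (\ref{fix}) and (\ref{w2}), the right side is within $C\delta Z$ of $\Omega_1^{1/2}\ell_1$. The same is then true of $\Omega_1^{1/2}\eta$. Finally,
$\Omega^{1/2}(\hat\beta-\tilde\beta)=J\Omega_1^{1/2}\eta+(0;\xi(0))$, and the result follows from $\|X\|\le2\delta$ and (\ref{w1}).
\end{proof}

\subsection*{A maximal inequality}

The supremum in Setting II is controlled by dyadic chaining. A truncation at each level keeps the moment requirement at order four.

\begin{lemma}\label{l2}
Assume (B1) and (B4). Let $f_u$, $u\in[0,1]$, be variables on $U$ with $f_0=0$ and $\|f_u-f_{u'}\|_4^2\le|u-u'|$. Then $\E\sup_u\Delta(gf_u)^2\le C\|g\|_4^2/n$ for every variable $g$.
\end{lemma}

\begin{proof}
Take $\|g\|_4=1$. Fix $i\ge0$, let $P$ run over the $2^i$ dyadic intervals of length $2^{-i}$, and let $f_P$ be the increment of $f$ over $P$. Put $F=\max_P|gf_P|$. The Cauchy-Schwarz inequality gives
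\[
\|gf_P\|_2^2\le2^{-i},\qquad \|F\|_2^2\le\Big(\sum_P\|f_P\|_4^4\Big)^{1/2}\le2^{-i/2}.
\]
Let $\tau=2^{-i/3}\sqrt n$ and $F'=F1_{\{F>\tau\}}$. Then
\[
\max_P|\Delta(gf_P1_{\{F>\tau\}})|\le|\Delta(F')|+2\|F'\|_1\le|\Delta(F')|+2\cdot2^{-i/6}/\sqrt n ,
\]
and $\E\Delta(F')^2\le C2^{-i/2}/n$ by (B1). For the truncated part, (B4) gives
\[
\sum_P\E\Delta(gf_P1_{\{F\le\tau\}})^4\le C2^i\Big(\frac{2^{-2i}}{n^2}+\frac{\tau^22^{-i}}{n^3}\Big)\le\frac{C2^{-2i/3}}{n^2}.
\]
Therefore $\{\E\max_P\Delta(gf_P)^2\}^{1/2}\le C2^{-i/6}/\sqrt n$. For dyadic $u$, $f_u$ is a sum of increments with at most one from each level. Summing over $i$ and using continuity in $u$ completes the proof.
\end{proof}

\subsection*{Proof of Propositions \ref{p1} and \ref{p2}}

For Proposition \ref{p1}, use Setting I and put $\cD=D_*$. For Proposition \ref{p2}, use Setting II and put $\cD=D$. In both cases the variable $|Tx|^2$ has $\|\cdot\|_2$ norm at most $C\cD$. In Setting I it equals $\rho h$. In Setting II, apply (B5) and the triangle inequality to $\sum_iz_i^2/a_i$. Applying (B1) to each entry, we get
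\begin{equation}\label{mom}
\E\|M_0\|_F^2\le\frac{C\cD^2}n,\qquad
\E|T\Delta(xf)|^2\le\frac{C_0}{nN}\sum_{k\in U}|Tx_k|^2f_k^2\le\frac{C\cD}n\|f\|_4^2 .
\end{equation}
In particular $\E|Tm|^2\le C\cD/n$. We also have $\E(\nu-1)^2\le C_0/n$ and $\delta\le\|M_0\|_F+|Tm|^2/\nu$.

Bessel's inequality gives $\sum_{\lambda_i>0}(v_i^Tb)^2/\lambda_i\le\|y\|_2^2$, and $v_i^Tb=0$ when $\lambda_i=0$. Since $\lambda_r\lambda_{r+1}\le\mu^2$, it follows that
\begin{equation}\label{bes}
u_q(t)^T\Gamma_+u_q(t)\le e^{-2\gamma t}\|y\|_2^2,\qquad q=1,2 .
\end{equation}
By (B2) and (B3), the variables $f_{q,t}=x^Tu_q(t)$ satisfy $\|f_{q,t}\|_4\le Ce^{-\gamma t}$. As $e=y-f_{1,0}$, (\ref{mom}) gives $\E|T\Delta(xe)|^2\le C\cD/n$. Next,
\[
\varphi_q(t)=T\Delta(xf_{q,t})-\nu^{-1}\Delta(f_{q,t})\,Tm ,
\]
and we claim that
\begin{equation}\label{path}
\E\,\cN\big(T\Delta(xf_{q,\cdot})\big)^2\le C\cD/n,\qquad \E\,\cN\big(\Delta(f_{q,\cdot})\big)^2\le C/n .
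\end{equation}
In Setting I, this follows by integrating (\ref{mom}) and (B1) over $t$.

In Setting II, let $\theta_i=\max(\lambda_i,\lambda_r)\,u_{q,i}(0)^2$ and $\psi(t)=\sum_i\theta_ie^{-a_it}$. If $\psi(0)=0$, there is nothing to prove. Otherwise $\psi$ decreases strictly from $\psi(0)\le\|y\|_2^2$ to $0$, and (B3) gives
\[
\|f_{q,t}-f_{q,t'}\|_4^2\le C_0\sum_i\theta_i(e^{-a_it}-e^{-a_it'})^2\le C_0|\psi(t)-\psi(t')| .
\]
Lemma \ref{l2}, with parameter $u=\psi(t)/\psi(0)$, yields $\E\sup_t\Delta(gf_{q,t})^2\le C\|g\|_4^2/n$. Taking $g=z_i/\sqrt{a_i}$ and summing over $i$ with (B5) gives the first bound in (\ref{path}). Taking $g=1$ gives the second.

By Markov's inequality, for each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and $C_0$, such that for $n\ge C_\varepsilon$ the event
\begin{equation}\label{good}
\nu\ge\tfrac12,\qquad \delta\le C_\varepsilon\cD/\sqrt n,\qquad |Tm|+Z\le C_\varepsilon\sqrt{\cD/n}
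\end{equation}
has probability at least $1-\varepsilon$. If $\cD^2/n\to0$, Lemma \ref{l1} applies on this event for large $n$. By (\ref{rem}),
\[
|R|\le|Tm|\,|\Omega^{1/2}(\hat\beta-\tilde\beta)|\le C|Tm|Z\le CC_\varepsilon^2\,\cD/n .
\]
\hfill$\square$

\subsection*{Proof of Proposition \ref{p3}}

\textit{Part (i).} Let $\kappa$ be the least integer with $2^\kappa>p$. A uniform probability space with $4^\kappa\le4p^2$ points carries $p$ symmetric signs $\chi_1,\dots,\chi_p$ that are four-wise independent. For example, take $\chi_i(w,w')=(-1)^{\operatorname{Tr}(w\alpha_i+w'\alpha_i^3)}$ on $\mathbb F_{2^\kappa}^2$, with distinct nonzero $\alpha_i$ (the BCH construction; see Alon, Babai and Itai, 1986). Add an independent symmetric sign $\sigma$. This gives $N_0=2\cdot4^\kappa$ points, and $U$ consists of $N/N_0$ copies of them.

Let $\mathcal J$ be a block for which $\sum_{i\in\mathcal J}\lambda_i/a_i\ge D/2$. Put $i_*=r$ if $\mathcal J$ is block 2, and $i_*=r+1$ if it is block 1. Define $x=(z_1,\dots,z_p)^T$ and $y$ by
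\[
y=\sigma,\qquad z_{i_*}=\sqrt{\lambda_{i_*}}\,\sigma,\qquad z_i=\sqrt{\lambda_i/2}\,(1+\sigma)\chi_i\quad(i\ne i_*).
\]
The $z_i$ are centered and uncorrelated, with variances $\lambda_i$. Four-wise independence gives $\|x^Tv\|_4^2\le Cv^T\Gamma v$ with an absolute constant. So (B1)--(B5) hold under SRS with an absolute $C_0$.

Here $\nu=1$. Write $\bar\sigma=\Delta(\sigma)$. For $i\ne i_*$ we have $z_i\sigma=z_i$, and hence
\[
\Delta(z_iy)=m_i,\qquad E_{ii_*}=\sqrt{\lambda_{i_*}}\,(1-\bar\sigma)m_i .
\]
Also $b=\sqrt{\lambda_{i_*}}\,v_{i_*}$. If $i_*=r$, then $e=0$ and $b_2=0$. If $i_*=r+1$, then $e=y$ and $\beta_1=0$. In these two cases, (\ref{ell}) gives respectively
\[
m^T\ell=(1-\bar\sigma)\sum_{l>r}\frac{m_l^2}{\lambda_r-\lambda_l},\qquad
m^T\ell=\sum_{j\le r}\Big(1-\bar\sigma\frac{\lambda_{r+1}}{\lambda_j}\Big)\frac{m_j^2}{\lambda_j-\lambda_{r+1}} .
\]
For $i\in\mathcal J$ we have $|\lambda_i-\lambda_{i_*}|=a_i+\gamma\le2a_i$. Thus $m^T\ell\ge Q/4$ whenever $|\bar\sigma|\le1/2$, where $Q=\sum_{i\in\mathcal J}m_i^2/a_i$.

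Since $N\ge2n$, we have $\E m_i^2\ge\lambda_i/(2n)$, so $\E Q\ge D/(4n)$. By (B4) and (B5), $\E m_i^4\le C\lambda_i^2/n^2$, so $\E Q^2\le CD^2/n^2$. The Paley-Zygmund inequality gives $\Pr\{Q\ge D/(8n)\}\ge c_1$ for an absolute $c_1>0$.

Now use Setting II with $\varepsilon=c_1/4$, and note that $\Pr(|\bar\sigma|>1/2)\le4/n$. For $n\ge n_0$, the events (\ref{good}), $|\bar\sigma|\le1/2$ and $Q\ge D/(8n)$ hold together with probability at least $c_1/2$. If $c_0$ is small enough, then on this intersection Lemma \ref{l1} applies and
\[
-R\ge m^T\ell-C\delta Z|Tm|\ge\frac D{32n}-CC_\varepsilon^3c_0\frac Dn\ge\frac D{64n}.
\]

\medskip
\textit{Part (ii).} We first reduce to a part of the spectrum. Let $\mathcal I$ be a set of indices containing $r$ and $r+1$. Consider a population $U^\circ$ carrying $y$ and $(z_i)_{i\in\mathcal I}$, sampled by SRS of size $n$ and calibrated on $r^\circ=\#\{i\in\mathcal I:i\le r\}$ estimated components. Its midpoint is still $\mu$.

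Replace each unit of $U^\circ$ by a cluster indexed by all sign vectors $(\epsilon_i)_{i\notin\mathcal I}$, and put $z_i=\sqrt{\lambda_i}\,\epsilon_i$ for $i\notin\mathcal I$. The new population has the full spectrum. Under SRS of $n$ clusters, (B1) and (B4) follow from Jensen's inequality applied to cluster means. The bound $\|x^Tv\|_4^2\le Cv^T\Gamma v$ passes from $U^\circ$ to the new population by the triangle inequality.

For $i\notin\mathcal I$ and every $i'$, we have $\Delta(z_i)=\Delta(z_iz_{i'})=0$. So $\hat\Gamma$ and $S$ are block diagonal, with block $\diag(\lambda_i)$ outside $\mathcal I$. Consequently $R$ equals the remainder $R^\circ$ of $U^\circ$ whenever the estimated covariance matrix of $U^\circ$ has $r^\circ$ eigenvalues above $\mu$ and the rest below. It remains to choose $U^\circ$ so that this separation and $|R^\circ|\ge c/\sqrt n$ hold together with probability at least $c$.

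\smallskip
\textit{Case $\rho\le c_0\sqrt n/2$.} Each term $\lambda_i/a_i$ is at most $\rho$. Starting from $\{r,r+1\}$ and adding indices one at a time, we find $\mathcal I$ with
$c_0\sqrt n/2\le\sum_{i\in\mathcal I}\lambda_i/a_i\le c_0\sqrt n$.
Take $U^\circ$ from part (i). On the event constructed there, Lemma \ref{l1} gives the separation, and $|R^\circ|\ge c_0/(128\sqrt n)$.

\smallskip
\textit{Case $\rho>c_0\sqrt n/2$.} Rescale so that $\lambda_r=1$. Then $\lambda_{r+1}=1-2/\rho=1-O(n^{-1/2})$; here and below the implied constants are absolute. Take $\mathcal I=\{r,r+1\}$. Let $U^\circ$ contain $n$ copies of each sign pair $(\sigma_1,\sigma_2)$, with $y=z_r=\sigma_1$ and $z_{r+1}=\sqrt{\lambda_{r+1}}\,\sigma_2$. By the multivariate hypergeometric central limit theorem,
\[
\sqrt n\,\big(\Delta(\sigma_1),\,-\Delta(\sigma_2),\,\Delta(\sigma_1\sigma_2)\big)
\]
converges to a centered normal vector with covariance $\frac34I_3$. So it lies in $[1,2]^3$ with probability bounded away from zero for large $n$. We work on this event.

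The off-diagonal entry of the $2\times2$ matrix $\hat\Gamma$ is at least $1/(2\sqrt n)$, and half its trace is $\mu+O(1/n)$. Its eigenvalues therefore lie on opposite sides of $\mu$. Its diagonal entries differ by $O(n^{-1/2})$. Hence its leading eigenvector is $(\cos\phi,\sin\phi)^T$ with $\phi\in(0,\pi/2)$ and $\cot2\phi=O(1)$, so $\sin\phi$ is bounded away from zero. Moreover $S=I+O(n^{-1/2})$, $\hat b=(1,0)^T+O(n^{-1/2})$ and $\tilde\beta=(1,0)^T$. This gives $\hat\beta=\cos\phi\,(\cos\phi,\sin\phi)^T+O(n^{-1/2})$. Since $m_r\ge n^{-1/2}$ and $m_{r+1}\le0$,
\[
R^\circ=m_r\sin^2\phi-m_{r+1}\sin\phi\cos\phi+O(1/n)\ge c/\sqrt n .
\]
\hfill$\square$

\subsection*{Proof of Proposition \ref{p4}}

Given $s_2$, the set $s_1$ is an SRS of size $n/2$ from $U\setminus s_2$. Since $\sum_Ux_k=0$, the vector $q_1$ is the error of the corresponding Horvitz-Thompson estimator of $\sum_{U\setminus s_2}x_k$. Thus, for any $v$ determined by $s_2$,
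\begin{equation}\label{cond}
\E(q_1\mid s_2)=0,\qquad \E\{(q_1^Tv)^2\mid s_2\}\le2N^2\,v^T\Gamma v/n .
\end{equation}
The same holds with the halves exchanged. This proves unbiasedness. As $q_1+q_2=(2N/n)\sum_sx_k$, we have
\[
\hat t^{\rm sp}-\tilde t^{\rm diff}=-\tfrac12\big\{q_1^T(\hat\beta^{(2)}-\tilde\beta)+q_2^T(\hat\beta^{(1)}-\tilde\beta)\big\}.
\]
By (\ref{cond}) and the conditional Chebyshev inequality, it suffices to show that $|\Gamma^{1/2}(\hat\beta^{(i)}-\tilde\beta)|=O_p(\rho\sqrt{L/n})$. We apply Lemma \ref{l1} in Setting I to $s_i$, which is an SRS of size $n/2$ from $U$.

We use two published facts. First, if $\zeta_1,\dots,\zeta_{n'}$ are independent copies of a vector $\zeta$ with $|\zeta|^2\le L$ and $\|\E\zeta\zeta^T\|\le1$, then
\[
\E\Big\|\frac1{n'}\sum_{k=1}^{n'}\zeta_k\zeta_k^T-\E\zeta\zeta^T\Big\|\le C\sqrt{\frac{L\log n'}{n'}}
\]
whenever $n'\ge2$ and the right side is less than one (Rudelson and Vershynin, 2007, Theorem 3.1). Second, the expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for matrices). Applied to the vectors $\Gamma_+^{-1/2}x_k$, these facts give $\E\|M_0\|\le C\rho\sqrt{L\log n/n}\to0$.

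Since $|Tx_k|^2\le\rho L$, condition (B1) gives $\E|T\Delta(xf)|^2\le C\rho L\|f\|_2^2/n$ for every $f$. In particular $|Tm|^2=O_p(\rho L/n)$, so $\delta=o_p(1)$. We have $\|e\|_2\le\|y\|_2$, and $\|f_{q,t}\|_2\le e^{-\gamma t}\|y\|_2$ by (\ref{bes}). Integrating over $t$ as for (\ref{path}) gives $Z=O_p(\sqrt{\rho L/n})$. Finally, $\Gamma\le\Gamma_+=\rho\,\Omega$ as quadratic forms, so with probability tending to one
\[
|\Gamma^{1/2}(\hat\beta^{(i)}-\tilde\beta)|\le C\sqrt\rho\,Z=O_p\big(\rho\sqrt{L/n}\big).
\]
\hfill$\square$

\end{document}
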